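# Sharp storage capacities of the Blume–Emery–Griffiths neural network when errors are tolerated

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero-temperature Blume–Emery–Griffiths (BEG) network with $N\to\infty$ neurons and $M$ independent ternary patterns of fixed activity $p$. Löwe and Vermet showed that a given pattern is a fixed point with high probability if $M=N/(\gamma\log N)$ and $\gamma>\gamma^*(p)$. We extend this theorem to linearly many patterns and prove a matching converse. Let $\rho=p(1-p)$ and $\delta\le c\rho/\log^2(1/\rho)$, with $c$ a small absolute constant. The largest load $\alpha=M/N$ at which every pattern is within distance $\delta N$ of a fixed point satisfies

$$\frac1{\gamma^*(p)\alpha}=\log\frac1\delta-\frac12\log\log\frac1\delta+O(1),$$

uniformly in $p$. Newman's energy barrier capacity obeys the same formula with $\delta=\rho^2$, which determines it asymptotically as $p\to0$ or $p\to1$. In these limits, fixed points near the patterns survive up to twice the barrier capacity. For loads between order $1/\log N$ and our lower bound on the barrier capacity, we also estimate the final error of the dynamics started anywhere within distance $c\rho^6N$ of a pattern.

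## 1. Introduction

The capacity of an associative memory depends on the accuracy required of it. In the Hopfield model, exact storage is possible up to order $N/\log N$ patterns [MPRV87, B99], and the patterns then have large domains of attraction [KP88, Bu94]. With small errors allowed, the replica method predicts a capacity proportional to $N$ [AGS87]. Newman [N88] proved such a lower bound by surrounding each pattern with an energy barrier. His constant was improved in [L97, T98, FST01]; see also [S24]. Lower bounds on the residual error are given in [L97] and by Feng, Shcherbina and Tirozzi [FST01], whose bound agrees with the replica prediction at small load. For binary patterns of low activity, Tsodyks and Feigel'man [TF88] predicted a capacity of order $N/(p\log(1/p))$.

For the ternary BEG network, the closest work is that of Löwe and Vermet [LV05]. Their theorem 3.3 gives exact storage of $N/(\gamma\log N)$ patterns for $\gamma$ above an explicit $\gamma^*(p)$. Their theorem 3.7 gives energy barriers below an unspecified positive load. They prove no converse. Heusel and Löwe [HL17] obtained a sharp threshold for a modified dynamics at activity $\log N/N$. The phase diagram at linear load has been computed under the assumption of replica symmetry [BV03, AABC26].

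We show that $\gamma^*(p)$ also governs storage with errors. Our main theorem gives the distance from a pattern to the nearest fixed point, from above and below. It applies from the scale $N/\log N$ up to linear loads at which the error fraction is of order $\rho/\log^2(1/\rho)$.

When $\rho$ is small, this range goes well beyond the reach of Newman's barriers. For small $p$, switching on $\delta N$ silent neurons costs energy of order $\delta N$. Choosing them along a second pattern gains energy of order $(\delta/p)^2N$. So barriers can only occur at relative radii of order at most $p^2$, although a pattern has $pN$ active neurons.

To pass this obstruction, we minimize the energy over configurations whose errors are not concentrated on the rare entries of any pattern. A cavity argument shows that the minimizer does not touch these constraints. Uniform estimates over small error sets go back to [N88, KP88]. Comparing a boundary with an interior point other than the pattern itself appears in [FST01].

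Section 2 fixes the model and the notions of capacity. Section 3 states the results, and section 4 proves them.

## 2. The basic setup

### 2.1. The Blume–Emery–Griffiths network

Fix $p\in(0,1)$ and put $q=1-p$, $\rho=pq$ and $\ell=\log(1/\rho)$. The entries $\xi_i^\mu$, for $i\le N$ and $\mu\le M$, are independent. They equal $0$ with probability $q$ and $\pm1$ with probability $p/2$ each. Let $\eta_i^\mu=(\xi_i^\mu)^2-p$, let $J_{ii}=K_{ii}=0$, and for $i\ne j$ set

$$J_{ij}=\frac1{p^2N}\sum_{\mu}\xi_i^\mu\xi_j^\mu,\qquad K_{ij}=\frac1{\rho^2N}\sum_\mu\eta_i^\mu\eta_j^\mu .$$

For $\sigma\in\{-1,0,1\}^N$ write $\sigma^2=(\sigma_i^2)_i$, $h=J\sigma$ and $\theta=K\sigma^2$. The Hamiltonian and the updating rule are

$$H(\sigma)=-\tfrac12\langle\sigma,J\sigma\rangle-\tfrac12\langle\sigma^2,K\sigma^2\rangle,\qquad T_i(\sigma)=\operatorname{sgn}(h_i)\,\mathbf 1\{|h_i|+\theta_i>0\},$$

with $\operatorname{sgn}(0)=1$. Thus $T_i$ minimizes $H$ in the $i$th spin, resolving ties in the order $0,1,-1$. An update that changes $\sigma$ either lowers $H$, or preserves $H$ and lowers

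$$\operatorname{rk}(\sigma)=\#\{i:\sigma_i=1\}+2\,\#\{i:\sigma_i=-1\}.$$

A *run* is any sequence of single-site updates in which each site occurs infinitely often. Random asynchronous updating is almost surely a run. Every run ends at a fixed point.

### 2.2. Two notions of storage capacity

Let $D^\mu$ be the Hamming distance from $\xi^\mu$ to the nearest fixed point. In the next two definitions $M=\lfloor\alpha N\rfloor$, and the property must hold almost surely for all large $N$ and all $\mu\le M$.

- The *capacity with tolerance* $\delta$, written $\alpha_\delta(p)$, is the supremum of the $\alpha$ for which $D^\mu\le\delta N$.
- The *barrier capacity* $\alpha_B(p)$ is the supremum of the $\alpha$ for which there are $\delta\in(0,1/2)$ and $\beta>0$ with

$$\min_{\sigma\in S_\delta(\xi^\mu)}H(\sigma)\ge H(\xi^\mu)+\beta N.\tag{2.1}$$

Here $S_\delta(\xi^\mu)$ is the Hamming sphere of radius $\lfloor\delta N\rfloor$ around $\xi^\mu$.

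The constant of [LV05] is $\gamma^*=\max\{\gamma_0,\gamma_1\}$, where

$$\gamma_0=\frac{2(1+q^2)}p,\qquad\gamma_1=\frac{p(1+q^2)}{2q^2}.$$

With $\alpha=M/N$ and $\bar\Phi$ the standard Gaussian tail function, define

$$\Lambda=\frac1{\gamma^*\alpha},\qquad\varepsilon=\frac{e^{-\Lambda}}{\sqrt\Lambda},\qquad\kappa=\frac{\varepsilon\Lambda^2}\rho,$$

$$\pi=\pi(\alpha)=2q\,\bar\Phi\Big(\sqrt{\tfrac2{\gamma_0\alpha}}\Big)+p\,\bar\Phi\Big(\sqrt{\tfrac2{\gamma_1\alpha}}\Big).$$

Both $\varepsilon$ and $\pi$ increase with $\alpha$. The letters $c,C,c_j,C_j,\rho_0$ denote positive absolute constants; in particular they do not depend on $p$. From now on, $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ and may depend on $p$.

We have $\gamma^*=\gamma_0$ exactly when $p\le2/3$. It follows that

$$\alpha\le\frac{3\rho}{2\Lambda},\qquad\text{and}\qquad c\varepsilon\le\pi\le C\varepsilon\quad\text{if }\Lambda\ge2.\tag{2.2}$$

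Unless stated otherwise, we assume that $M=O(N)$ and $N/\log N=O(M)$.

## 3. Results

Our main result locates the fixed point nearest to a pattern.

**Theorem 3.1.** *There are $c_0,c_1,C$ such that, almost surely, for all large $N$ and all $\mu\le M$ the following hold.*

1. *If $\Lambda\ge2$, $\kappa\le c_0$ and $\varepsilon N\ge\log^{15}N$, then*
$$\Big|\frac{D^\mu}{\pi N}-1\Big|\le C\kappa^{1/9}+o(1).$$
2. *If $\Lambda<2$ or $\kappa>c_0$, then $D^\mu\ge c_1\rho N/\ell^2$.*

**Corollary 3.2.** *There are $c,C$ such that, for all $p$ and all $0<\delta\le c\rho/\ell^2$,*

$$\Big|\frac{\pi(\alpha_\delta)}\delta-1\Big|\le C\Big(\frac{\delta\log^2(1/\delta)}\rho\Big)^{1/9},\qquad\Big|\frac1{\gamma^*\alpha_\delta}-\log\frac1\delta+\frac12\log\log\frac1\delta\Big|\le C.$$

Next we turn to Newman's notion of storage.

**Theorem 3.3.** *There are $c_2,c_3,c,C_2,\rho_0$ such that, almost surely, for all large $N$ and all $\mu\le M$ the following hold.*

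1. *If $\varepsilon\le c_3\rho^2$, then (2.1) holds with $\delta=c_2\rho^2$ and $\beta=c\rho^2/\ell$. No lower bound on $M$ is needed here.*
2. *If $\rho\le\rho_0$ and $\varepsilon\ge C_2\rho^2$, then for each fixed $\delta\in(0,1/2)$,*
$$\min_{S_\delta(\xi^\mu)}H\le H(\xi^\mu)+o(N).$$

*Consequently, for all $p$, with the convention $1/\infty=0$,*

$$\Big|\frac1{\gamma^*\alpha_B}-2\ell+\frac12\log\ell\Big|\le C.\tag{3.1}$$

**Remark 3.4.** As $\rho\to0$, the tolerance $\delta=\rho/\ell^3$ is a vanishing fraction of both the active and the silent neurons. For this tolerance we obtain the following asymptotic equivalents.

| | $p\to0$ | $p\to1$ |
|---|---|---|
| $\alpha_B(p)$ | $\dfrac p{8\log(1/p)}$ | $\dfrac{q^2}{\log(1/q)}$ |
| $\alpha_{\rho/\ell^3}(p)$ | $\dfrac p{4\log(1/p)}$ | $\dfrac{2q^2}{\log(1/q)}$ |

So being near a fixed point and being surrounded by a barrier lead to capacities that differ by a factor of two. For $\rho>\rho_0$, formula (3.1) gives only a lower bound on $\alpha_B$.

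Under the hypothesis of theorem 3.3(1), we can also follow the dynamics.

**Theorem 3.5.** *Assume $\varepsilon\le c_3\rho^2$. There are $c_4,C$ with the following properties.*

1. *Almost surely, for all large $N$ and all $\mu\le M$, every run started within distance $c_4\rho^6N$ of $\xi^\mu$ ends at a distance $d\le C\varepsilon N+2\log^{14}N$ from $\xi^\mu$. If $\varepsilon N\ge\log^{15}N$, then*
$$\Big|\frac d{\pi N}-1\Big|\le Ce^{-\Lambda/20}+o(1).$$
2. *Let $M=\lfloor N/(\gamma\log N)\rfloor$, and let $E_\mu$ be the event that all these runs end exactly at $\xi^\mu$.*
   - *If $\gamma\ge\gamma^*$, then $\mathbb P(E_1)\to1$.*
   - *If $\gamma\ge2\gamma^*$, then $\mathbb P(\bigcap_\mu E_\mu)\to1$.*
   - *If $\gamma\ge3\gamma^*$, then almost surely $\bigcap_\mu E_\mu$ holds for all large $N$.*

**Remark 3.6.** Part (2) contains theorem 3.3 of [LV05], with stability strengthened to correction of linearly many arbitrary errors. For $\gamma<\gamma^*$, theorem 3.1 gives $D^\mu=N^{1-\gamma/\gamma^*+o(1)}$ for every pattern.

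## 4. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$. By symmetry and the Borel–Cantelli lemma, it suffices to prove the almost sure assertions w.o.p. for $\xi=\xi^1$. Throughout, $N$ is large.

A *vector* is a pair $a=(u,v)\in[-2,2]^N\times[-2,2]^N$. Its support is $\{i:(u_i,v_i)\ne0\}$, and $a_S$ is its restriction to a set $S$. Put

$$Q(a,a')=\langle u,Ju'\rangle+\langle v,Kv'\rangle .$$

A configuration $\sigma$ has *displacement* $a=(\sigma-\xi,\sigma^2-\xi^2)$, whose support is the error set $A=\{i:\sigma_i\ne\xi_i\}$.

Let $g_i(s)$ be the change in energy when the single spin $\xi_i$ is replaced by $s$. Set

$$g_i=\min_{s\ne\xi_i}g_i(s),\qquad B(x)=\{i:g_i\le x/\Lambda\},\qquad\Delta(S)=\sum_{i\in S}(1-\Lambda g_i)_+ .$$

Expanding the Hamiltonian gives

$$\mathcal E(a):=H(\sigma)-H(\xi)=G(a)-\tfrac12Q(a,a),\qquad G(a):=\sum_{i\in A}g_i(\sigma_i)\ge\frac{|A|-\Delta(A)}\Lambda.\tag{4.1}$$

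If resetting $\sigma_i$ to $\xi_i$ does not lower the energy, then

$$g_i(\sigma_i)\le Q(a_{\{i\}},a).\tag{4.2}$$

If $\sigma$ is a fixed point and $U\subset B(-x)\setminus A$, then there is a vector $e$ supported on $U$ with

$$x|U|/\Lambda\le|Q(e,a)|.\tag{4.3}$$

Indeed, let $e$ be the displacement that moves each $i\in U$ to a value $s_i$ attaining $g_i$. Making only the move at $i$ changes $H(\sigma)$ by $g_i-Q(e_{\{i\}},a)$, which is nonnegative. Sum over $i\in U$.

The *rare sites* of pattern $\mu$ are $R^\mu=\{i:\xi_i^\mu\ne0\}$ if $p\le1/2$, and $R^\mu=\{i:\xi_i^\mu=0\}$ otherwise. A site is rare with probability between $\rho$ and $2\rho$. A set $S$ is **$k$-light** if

$$|S|\le k\qquad\text{and}\qquad|S\cap R^\mu|\le\rho k\quad\text{for all }\mu.$$

With $L(\delta)=\log(e/\delta)$, define the increasing functions

$$\omega(\delta)=\frac{\sqrt{\alpha\delta L(\delta)}}\rho+\frac{\delta L(\delta)}\rho,\qquad\bar\omega(\delta)=\frac{\sqrt{\alpha\delta L(\delta)}}\rho+\frac{\delta L(\delta)}{\rho^2\ell}$$

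on $(0,1]$. Note that $\omega\le\bar\omega$. Put $n_0=\log^{14}N$. The following two lemmas are proved at the end of this section.

**Lemma 4.1.** *W.o.p., for all $1\le k\le N$ and all vectors $a,a'$ with supports of size at most $k$:*

(i) $|Q(a,a')|\le Ck\,(\bar\omega(k/N)+N^{-1/3})$.

(ii) *If $k\ge\log^2N$ and the support of $a$ is $k$-light, then $|Q(a,a')|\le Ck\,\omega(k/N)$.*

*No lower bound on $M$ is needed.*

**Lemma 4.2.** *Let $x,y$ be deterministic, and assume $\Lambda\ge2$ except in (d). W.o.p.:*

(a) *For $0\le x\le\Lambda/2$, the set $B(x)$ is $(C\varepsilon e^{2x}N+n_0)$-light.*

(b) *$\Delta(\{1,\dots,N\})\le C\varepsilon N+n_0$, and $\Delta(R^\nu)\le\rho(C\varepsilon N+n_0)$ for all $\nu$.*

(c) *For $|x|\le1$, $\big||B(x)|-\pi N\big|\le(C|x|+Ce^{-\Lambda/9}+o(1))\varepsilon N+n_0$.*

(d) *For $0\le y\le6$, $|B(-y)|\ge\frac N4\bar\Phi\big(\sqrt{2\Lambda}\,(1+y/\Lambda)\big)-n_0$.*

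*Moreover, $\mathbb P(B(1)\ne\emptyset)\le C\varepsilon N+O(N^{-10})$.*

We also use the following observation. If the omitted terms $i=j$ are put back, $J$ and $K$ become Gram matrices. By Hoeffding's inequality and (2.2), w.o.p.

$$\text{all these diagonal terms are at most }2\alpha/\rho\le3/\Lambda.\tag{4.4}$$

**Proof of theorem 3.1.** We begin with part (1). Put $k=C_1\varepsilon N$. By lemma 4.2, we can fix $C_1$ so that $\pi N\le k$, the set $B(1)$ is $(k/8)$-light, and $\Delta(R^\nu)\le\rho k/8$ for all $\nu$. The constant $c_0<1$ is chosen small after $C_1$.

Since $\kappa\le1$, we have $\ell\le\Lambda$ and $e^{-\Lambda}\le\kappa$. Also $L(k/N)\le2\Lambda$ and $L(2\rho k/N)\le3\Lambda$. Hence (2.2) gives

$$\omega(k/N)+\bar\omega(2\rho k/N)\le C\sqrt\kappa/\Lambda.\tag{4.5}$$

*The lower bound.* Let $\sigma$ be a fixed point. We may assume $|A|\le k$, since $\pi N\le k$. Apply (4.3) with $x=\kappa^{1/4}$ to the $k$-light set $U=B(-x)\setminus A$. Lemma 4.1(ii) and (4.5) give $|U|\le C\kappa^{1/4}k$. By lemma 4.2(c),

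$$|A|\ge|B(-x)|-|U|\ge\pi N-(C\kappa^{1/9}+o(1))\varepsilon N.$$

*The upper bound.* Let $\mathcal R$ be the set of configurations whose error set is $k$-light. Among the minimizers of $H$ on $\mathcal R$, choose $\sigma$ with the smallest rank.

Resetting a spin does not leave $\mathcal R$, so (4.2) holds for all $i\in A$. Sum it over $A\setminus B(x)$ and use lemma 4.1(ii) and (4.5). This gives

$$|A\setminus B(x)|\le C\sqrt\kappa\,k/x\qquad(0<x\le1).\tag{4.6}$$

Taking $x=\kappa^{1/4}$, we get $|A|\le\pi N+(C\kappa^{1/9}+o(1))\varepsilon N$.

It remains to show that $\sigma$ is a fixed point. This follows once every single-site change of $\sigma$ stays in $\mathcal R$. Taking $x=1$ in (4.6) gives $|A|\le k/2$. So it is enough to prove

$$|A\cap R^\mu|\le\rho k-1\qquad\text{for all }\mu.\tag{4.7}$$

If $C\sqrt\kappa\le\rho/2$, with the constant of (4.6), then (4.7) follows from (4.6) and the lightness of $B(1)$.

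We may therefore assume $\kappa\ge c\rho^2$. Then $\Lambda=O(1)$ and $k$ is of order $N$. For $\nu\ne1$, let $F=R^1\cup R^\nu$. Let $\mathcal A$ be the set of displacements of those configurations in $\mathcal R$ that agree with $\xi$ on $F$. We need the following cavity estimate, which is also proved below.

**Lemma 4.3.** *In this situation, w.o.p., for every $\nu\ne1$ and every displacement $a'$ supported on at most $2\rho k$ sites of $F$,*

$$\min_{a''\in\mathcal A}\big[\mathcal E(a'')-Q(a',a'')\big]\ge\min_{\mathcal A}\mathcal E-C\rho k\sqrt\kappa/\Lambda .$$

Suppose that (4.7) fails for some $\mu$. Take $\nu=\mu$ if $\mu\ne1$, and $\nu=2$ otherwise. Write $a=a'+a''$ with $a'=a_F$, so that $a''\in\mathcal A$.

The support of $a'$ has between $\rho k-1$ and $2\rho k$ sites, and $\Delta(F)\le\rho k/4$. Hence $G(a')\ge\rho k/(2\Lambda)$ by (4.1). Lemma 4.1(i) and (4.5) give $|Q(a',a')|\le C\rho k\sqrt\kappa/\Lambda$. Therefore

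$$\mathcal E(a)=\mathcal E(a')+\mathcal E(a'')-Q(a',a'')\ge\min_{\mathcal A}\mathcal E+\frac{\rho k}\Lambda\Big(\frac12-C\sqrt\kappa\Big).$$

For small $c_0$ this contradicts the minimality of $\sigma$. Part (1) is proved.

For part (2), put $y=\min\{1,\sqrt\Lambda\}$ and $U=B(-y)$. There are two cases.

- If $\Lambda<2$, lemma 4.2(d) gives $|U|\ge cN$. The set $U$ is $3N$-light, because w.o.p. $|R^\nu|\le3\rho N$ for all $\nu$.
- If $\Lambda\ge2$ and $\kappa>c_0$, then $\Lambda\le C\ell$ and $\varepsilon\ge c\rho/\ell^2$. By lemma 4.2(a) and (d), $U$ is $C\varepsilon N$-light and $|U|\ge c\varepsilon N$.

In both cases $\Lambda\le C\ell$, $|U|\ge c\rho N/\ell^2$, and $U$ is $C|U|$-light.

Let $j=\lceil c_1\rho N/\ell^2\rceil$, with $c_1$ so small that $2j\le|U|$. By Hoeffding's inequality for sampling without replacement, a uniformly chosen $2j$-subset of $U$ is $Cj$-light with positive probability. Fix such a subset.

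A fixed point with $|A|\le j$ agrees with $\xi$ on at least $j$ sites of this subset. Then (4.3) and lemma 4.1(ii) give

$$\min\{\Lambda^{-1},\Lambda^{-1/2}\}=\frac y\Lambda\le C\omega(Cj/N)\le c'\Big(\frac1{\sqrt{\ell\Lambda}}+\frac1\ell\Big),$$

where $c'\to0$ as $c_1\to0$, uniformly in $p$. Since $\Lambda\le C\ell$, this is impossible for small $c_1$. ∎

**Proof of corollary 3.2.** We may assume $Cc_0^{1/9}\le1/2$ in theorem 3.1. Put $\kappa_\delta=\delta\log^2(1/\delta)/\rho$. Choosing the constant $c$ of the corollary small makes $\kappa_\delta$ as small as we wish and ensures $\delta<c_1\rho/\ell^2$.

The two parts of theorem 3.1 then exclude every load with $\pi(\alpha)>4\delta$. If $\delta/4\le\pi(\alpha)\le4\delta$, then $\Lambda\ge2$ and $\kappa\le C\kappa_\delta\le c_0$. In that range part (1) gives

$$\Big|\frac{D^\mu}{\pi N}-1\Big|\le C\kappa_\delta^{1/9}+o(1).$$

The first assertion follows because $\pi$ is continuous and increasing. The second follows from (2.2) by taking logarithms. ∎

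**Proof of theorem 3.3.** We first construct the barrier. Put $\delta_*=c_2\rho^2$. We choose $c_2$ small, and then $c_3$ small. In particular we can assume $\Lambda\ge160$ and $\rho\ge\sqrt\varepsilon$.

By lemma 4.2(a), the set $B'=B(\Lambda/40)=\{i:g_i\le1/40\}$ is $k_1$-light, where $k_1=C\varepsilon e^{\Lambda/20}N+n_0$. Since $\varepsilon e^{\Lambda/20}/\rho\le e^{-9\Lambda/20}$, we have

$$k_1\omega(k_1/N)\le C\varepsilon e^{-7\Lambda/40}N+O(N^{-1/3}).$$

Moreover, $\bar\omega(\delta_*)=\sqrt{c_2\alpha L(\delta_*)}+c_2L(\delta_*)/\ell$ tends to $0$ with $c_2$, uniformly in $p$, because $\alpha\le\rho$.

Let $|A|\le\delta_*N$, $k'=|A\setminus B'|$ and $S\subset A$. Split both arguments of $Q(a_S,a)$ into their parts on and off $B'$. Three of the four resulting terms have an argument supported in $B'$. Bound these by lemma 4.1(ii) with $k=\max\{k_1,k'\}$, and the fourth by lemma 4.1(i) with $k=k'$. This yields

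$$|Q(a_S,a)|\le\frac{k'}{80}+\Gamma,\qquad\Gamma=\frac{C\varepsilon e^{-\Lambda/6}N}\Lambda+O(N^{-1/3}).\tag{4.8}$$

By lemma 4.2(b), $G(a)\ge(|A|-k'-C\varepsilon N-n_0)/\Lambda+k'/40$. Hence

$$G(a)-|Q(a,a)|\ge\frac{|A|-C\varepsilon N-2n_0}\Lambda+\frac{k'}{160}.\tag{4.9}$$

On the sphere $|A|=\lfloor\delta_*N\rfloor$, the first term on the right is at least $\delta_*N/(2\Lambda)$. If $\Lambda\ge C'\ell$, with $C'$ a large absolute constant, then $k_1\le\delta_*N/4$ and so $k'\ge\delta_*N/2$. For every value of $\Lambda$ we therefore obtain $\mathcal E(a)\ge c\rho^2N/\ell$.

It remains to treat $M\le bN/\log N$, where $b=b(p)$ is small. The contribution of $\xi$ itself to each $g_i(s)$ is at least $1-o(1)$; see the table in the proof of lemma 4.2. Apply Hoeffding's inequality to the other patterns, conditionally on $\xi$ and on the entries at site $i$. With probability $1-O(N^{-10})$, all $g_i$ are then at least $1/2$. Lemma 4.1(i) gives $\mathcal E(a)\ge|A|/4$ for $|A|\le\delta_*N$. This proves (1).

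For (2), suppose first that $\delta\le5\rho^2$, and put $k=\lfloor\delta N\rfloor$. We move $k$ sites of $B(-y)$ to values attaining $g_i$, so that $G(a)\le-ky/\Lambda$. Let $\lambda_0\le1$ be a small absolute constant.

- If $\Lambda\le\lambda_0$, take $y=\sqrt\Lambda$. By lemma 4.2(d), $|B(-y)|\ge cN\ge k$ when $\rho_0$ is small. Lemma 4.1(i) gives
$$|Q(a,a)|\le Ck\big(\sqrt{\rho\ell/\Lambda}+1\big)\le k/\sqrt\Lambda$$
when $\rho_0$ and $\lambda_0$ are small.
- If $\Lambda>\lambda_0$, take $y=6$. By lemma 4.2(d), $|B(-6)|\ge c\varepsilon N\ge k$ when $C_2$ is large. Since $u_i^2+v_i^2\le4$, the Gram property and (4.4) give $Q(a,a)\ge-12k/\Lambda$.

In both cases $\mathcal E(a)\le0$.

Now let $5\rho^2<\delta<1/2$. We may assume $\min\{p,q\}\le1/20$. We construct $\sigma$ from $\xi^1,\xi^2,\xi^3$ alone. By Bernstein's inequality, the other patterns contribute $o(N)$ to $H(\sigma)$ w.o.p. Thus

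$$H(\sigma)=-\frac N2\,\Sigma+o(N),\qquad\Sigma=\sum_{\nu\le3}(m_\nu^2+l_\nu^2),$$

where $m_\nu=\langle\xi^\nu,\sigma\rangle/(pN)$ and $l_\nu=\langle\eta^\nu,\sigma^2\rangle/(\rho N)$. In the same way $H(\xi)=-N+o(N)$. It therefore suffices to achieve $\Sigma\ge2-o(1)$. Below we omit errors $o(1)$ in the overlaps and $o(N)$ in the numbers of sites; adjusting $o(N)$ spins makes the distance exact.

Suppose $p\le1/20$.

- If $\delta\le\rho$, copy $\xi^2$ on $\delta N$ sites with $\xi_i^1=0\ne\xi_i^2$. Then $m_1=1$, $l_1=1-\delta/q$ and $l_2=\delta/p$. So $\Sigma\ge2-2\delta/q+\delta^2/p^2\ge2$.
- If $\delta>\rho$, copy $\xi^2$ on all these sites, and switch on $(\delta-\rho)N$ further silent sites. Then $m_1=1$, $m_2=q$ and $l_1=1-\delta/q$. So $\Sigma\ge1+q^2+(1-\frac1{2q})^2>2$.

Suppose $q\le1/20$.

- If $\delta\le\rho$, switch off $\delta N$ sites with $\xi_i^2=0\ne\xi_i^1$. Then $m_1=l_1=1-\delta/p$ and $l_2=\delta/q$. So $\Sigma\ge2-4\delta/p+\delta^2/q^2\ge2$.
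- If $\rho<\delta\le2\rho$, switch off all these sites, and reverse $(\delta-\rho)N$ of the remaining active spins. Then $\Sigma\ge2p^2+(1-3q)^2>2$.
- If $\delta>2\rho$, switch off every site where $\xi^2$ or $\xi^3$ vanishes. This makes $\rho(1+p)N$ errors. Then reverse active spins until there are $\delta N$ errors. Now $l_1=l_2=l_3=p^2$, so $\Sigma\ge3p^4>2$.

This proves (2). For $\rho\le\rho_0$, the two parts show that $\varepsilon/\rho^2$ lies in $[c_3,C_2]$ at the load $\alpha_B$, and (3.1) follows. For $\rho>\rho_0$, part (1) gives $0\le1/(\gamma^*\alpha_B)\le C$, and $\ell$ is bounded. ∎

**Proof of theorem 3.5.** Let $r=c_4\rho^6<\delta_*$. A starting configuration $\sigma$ satisfies

$$\mathcal E(a)=-\tfrac12Q\big(a,(\sigma+\xi,\sigma^2+\xi^2)\big).$$

Split the second argument into at most $2/r$ vectors, each supported on at most $rN$ sites. Lemma 4.1(i) gives $\mathcal E(a)\le CN(\bar\omega(r)+N^{-1/3})$. For small $c_4$ this is below the barrier $c\rho^2N/\ell$, uniformly in $p$. So the run never reaches $S_{\delta_*}(\xi)$.

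Now let $\sigma$ denote the final fixed point. By (4.2), $G(a)\le Q(a,a)$. Hence (4.9) gives $|A|\le C\varepsilon N+2n_0$.

Next sum (4.2) over $S=A\setminus B(x)$, where $0<x\le1$. The $k'$ sites outside $B'$ contribute at least $1/40$ each, and the others at least $x/\Lambda$ each. By (4.8),

$$|A\setminus B(x)|\le\Lambda\Gamma/x.\tag{4.10}$$

Suppose $\varepsilon N\ge\log^{15}N$, so that $e^\Lambda\le N$. Taking $x=e^{-\Lambda/12}$ and using lemma 4.2(c) gives the required upper bound on $|A|$. The lower bound follows from theorem 3.1(1), since $\kappa\le\Lambda^2e^{-\Lambda/2}$.

For (2), note that

$$\varepsilon N=O\big(N^{1-\gamma/\gamma^*}\log^{-1/2}N\big).$$

If $\gamma\ge\gamma^*$, then $\Lambda\Gamma\to0$. On the event $B(1)=\emptyset$, inequality (4.10) with $x=1$ then forces $A=\emptyset$. So lemma 4.2 gives $\mathbb P(E_1^c)\le C\varepsilon N+O(N^{-10})$, and

$$\mathbb P\Big(\bigcup_\mu E_\mu^c\Big)=O\big(N^{2-\gamma/\gamma^*}\log^{-3/2}N\big)+O(N^{-9}).$$

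This tends to zero for $\gamma\ge2\gamma^*$ and is summable for $\gamma\ge3\gamma^*$. ∎

It remains to prove the three lemmas. We use standard facts on the sub-Gaussian and subexponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; see [V18, chapter 2]. Put

$$X_i^\mu=\xi_i^\mu/\sqrt p,\qquad Y_i^\mu=\eta_i^\mu/\sqrt\rho .$$

These variables are centred and uncorrelated, have variance one, and are bounded by $\rho^{-1/2}$. Off $R^\mu$ they are bounded by $2\sqrt\rho$. The only exception is $X$ when $p>1/2$, which is bounded by $\sqrt2$ everywhere.

**Proof of lemma 4.1.** By Hoeffding's inequality, w.o.p. all entries of $J$ and $K$ are at most $N^{-1/2}\log N$ in absolute value. This proves (i) for $k<\log^2N$. Now fix an integer $k\ge\log^2N$; rounding $k$ only changes the constants. Put $L=L(k/N)$.

By bilinearity, it suffices to treat $J$ and $K$ separately, with $u,u'\in\{-1,0,1\}^N$ having at most $k$ nonzero entries. There are at most $e^{4kL}$ such pairs. Let $z$ stand for $X$ or $Y$. The corresponding bilinear form is at most $(\rho N)^{-1}|\sum_\mu W_\mu|$ in absolute value, where

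$$W_\mu=U_\mu U_\mu'-\sum_iu_iu_i'(z_i^\mu)^2,\qquad U_\mu=\sum_iu_iz_i^\mu,\qquad U_\mu'=\sum_iu_i'z_i^\mu .$$

The $W_\mu$ are independent and centred.

(i) We have $\mathbb Ee^{\rho\ell z^2}\le2+e$. Hence $\|W_\mu\|_{\psi_1}\le Ck/(\rho\ell)$. Rosenthal's inequality gives $\|U_\mu\|_8,\|U'_\mu\|_8\le C\sqrt k$ and $\|W_\mu\|_4\le Ck$, since $k\to\infty$ with $p$ fixed. For $|\lambda|\le c\rho\ell/k$ it follows that

$$\mathbb Ee^{\lambda W_\mu}\le1+\tfrac{\lambda^2}2\|W_\mu\|_4^2\big(\mathbb Ee^{2|\lambda W_\mu|}\big)^{1/2}\le e^{C\lambda^2k^2}.$$

Therefore $|\sum_\mu W_\mu|\le Ck(\sqrt{Mt}+t/(\rho\ell))$ outside an event of probability $2e^{-t}$. Take $t=5kL$, and sum over the pairs and over $k$.

(ii) If $z=X$ and $p>1/2$, then $\|W_\mu\|_{\psi_1}\le Ck$, and Bernstein's inequality gives the claim. In the other cases, let $I_\mu$ be the indicator of $|\operatorname{supp}u\cap R^\mu|\le4\rho k$. Chernoff's bound gives $\mathbb P(I_\mu=0)\le e^{-c\rho k}$.

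On $\{I_\mu=1\}$ we have $\sum_i|u_iz_i^\mu|\le6k\sqrt\rho$. So $|U_\mu|\le6k\sqrt\rho$, and the diagonal sum in $W_\mu$ is at most $6k$ in absolute value. By Bernstein's inequality, outside an event of probability $4e^{-t}$,

$$|U_\mu|,\ |U_\mu'|\le C\big(\sqrt{kt}+t/\sqrt\rho\big).$$

For $t\le\rho k$, both factors are then at most $C\sqrt{kt}$. For $t>\rho k$, use $|U_\mu|\le6k\sqrt\rho$ and $|U_\mu'|\le Ct/\sqrt\rho$. Either way $|U_\mu U_\mu'|I_\mu\le Ckt$. Thus $\|W_\mu I_\mu\|_{\psi_1}\le Ck$.

Also $M|\mathbb EW_\mu I_\mu|\le Mk^2\rho^{-1}e^{-c\rho k}=o(1)$. Bernstein's inequality now gives $|\sum_\mu W_\mu I_\mu|\le Ck(\sqrt{Mt}+t)$ outside an event of probability $2e^{-t}$. Take $t=5kL$ and sum as before. If the support of $u$ is $k$-light, all $I_\mu$ equal one, and (ii) follows. ∎

**Proof of lemma 4.2.** We use Cramér's theorem in the following form [F43]. If independent centred variables are bounded by $b$ and have total variance one, then their sum exceeds $t\ge0$ with probability $(1+o(1))\bar\Phi(t)$, uniformly as $b(1+t^3)\to0$.

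Fix $\nu\ne1$ and condition on $\xi$ and $\xi^\nu$. W.o.p. the nine types $(\xi_i,\xi_i^\nu)$ have their expected frequencies up to $O(N^{-1/2}\log N)$. Up to an error of the same order, these two patterns contribute $(\xi_i/p,\eta_i^1/\rho)$ to the fields $(h_i,\theta_i)$ at $\xi$.

Divide the sites into $\lceil\log^8N\rceil$ blocks of nearly equal size. Let $i$ lie in the block $S$. Consider the contribution to $(h_i,\theta_i)$ of the remaining patterns and the sites $j\in S$. By Hoeffding's inequality, conditionally on the entries at site $i$, it is w.o.p. $O(\log^{-3}N)$. The sites outside $S$ contribute

$$\Big(\frac1{pN}\sum_{\mu\ne1,\nu}X_i^\mu s_\mu,\ \frac1{\rho N}\sum_{\mu\ne1,\nu}Y_i^\mu t_\mu\Big),\qquad s_\mu=\sum_{j\notin S}X_j^\mu\xi_j,\quad t_\mu=\sum_{j\notin S}Y_j^\mu\xi_j^2 .$$

W.o.p., all $|s_\mu|$ and $|t_\mu|$ are at most $\sqrt N\log N$, and both $\sum s_\mu^2$ and $\sum t_\mu^2$ equal $pNM(1+O(\log^{-8}N))$.

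Condition also on all entries outside $S$. The displayed pairs are then independent for $i\in S$. Their coordinates are uncorrelated, with variances $\alpha/p$ and $\alpha/(pq^2)$ up to a factor $1+O(\log^{-8}N)$.

Up to these errors, each quantity in the following table has mean $m$ and variance $m^2/(2\Lambda')$.

| Site | Quantity | $m$ | $\Lambda'$ |
|---|---|---|---|
| $\xi_i=0$ | $g_i(\pm1)=\mp h_i-\theta_i$ | $1/q$ | $1/(\gamma_0\alpha)$ |
| $\xi_i\ne0$ | $g_i(0)=\xi_ih_i+\theta_i$ | $2/p$ | $1/(\gamma_1\alpha)$ |
| $\xi_i\ne0$ | $g_i(-\xi_i)=2\xi_ih_i$ | $2/p$ | $1/(2p\alpha)$ |
| $\xi_i=0$ | $\frac12(g_i(1)+g_i(-1))=-\theta_i$ | $1/q$ | $p/(2\alpha)$ |

In every row $m\ge1$ and $\Lambda'\ge\Lambda$. Distinguishing $p\le2/3$ from $p>2/3$ gives three further facts:

- the variances are at most $9/\Lambda$;
- in the last two rows, $\Lambda'\ge10\Lambda/9$;
- one of the first two rows has $\Lambda'=\Lambda$ and concerns a fraction at least $1/3-o(1)$ of the sites.

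Replace each quantity by $m$ plus the contribution from outside the block. For $-2\log^2N\le x\le\Lambda/2$, the conditional probability that this is at most $x/\Lambda+O(\log^{-3}N)$ equals $(1+o(1))P(x)$, where

$$P(x)=\bar\Phi\Big(\sqrt{2\Lambda'}\Big(1-\frac x{m\Lambda}\Big)\Big).$$

Indeed, Cramér's theorem applies with $b=O(N^{-1/2}\log^{3/2}N)$ and $t=O(\log^2N)$. The errors in the variance and the threshold change $t$ by $O(\log^{-5/2}N)$, and so change $\bar\Phi(t)$ by a factor $1+o(1)$.

For $\Lambda\ge2$, the usual Gaussian estimates, including $\bar\Phi(t+s)\le e^{-ts}\bar\Phi(t)$ for $s,t\ge0$, give

$$P(x)\le C\varepsilon e^{2x}\quad(0\le x\le\Lambda/2),\qquad P(-y)\le C\varepsilon e^{-y/9}\quad(y\ge0),\tag{4.11}$$

$$|P(x)-P(0)|\le C\varepsilon|x|\quad(|x|\le1).\tag{4.12}$$

In the last two rows we also have $P(x)\le C\varepsilon e^{-\Lambda/9}$ for $|x|\le1$.

Within one block and one type, the number of sites below a given threshold is conditionally binomial. By Chernoff's bound, w.o.p. it equals $1+o(1)$ times its mean, up to an additive $O(\log^3N)$. Summing over blocks gives an additive error $O(\log^{11}N)$. Since $R^1$ and $R^\nu$ are unions of types, the same count applies within these sets.

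Now (a) follows from (4.11). So does the final assertion of the lemma, by a union bound. Part (d) follows from the row with $\Lambda'=\Lambda$.

For (c), the first two rows at $x=0$ contribute $\pi N$, and (4.12) controls the dependence on $x$. The third row bounds the additional sites coming from sign reversals. The fourth bounds the silent sites that were counted twice.

For (b), use

$$\Delta(S)\le\sum_{j\ge-1}|S\cap B(-j)|.$$

By (4.11), w.o.p. $B(-\lceil\log^2N\rceil)$ is empty. Summing (4.11) over the remaining levels proves (b), with a total additive error $O(\log^{13}N)\le\rho n_0$. ∎

**Proof of lemma 4.3.** We use the following inequality ([McD98, theorem 3.8], [M12, theorem 11]). Let $f$ be a bounded function of independent variables. Suppose that changing one variable changes $f$ by at most $b$. Suppose also that the sum of the conditional variances of $f$ in the individual variables is everywhere at most $v$. Then

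$$\mathbb P(|f-\mathbb Ef|>t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{4.13}$$

*Step 1: reduction to a convex function.* Fix $\nu$. Condition on $\xi^1$, on $\xi^\nu$ and on all entries at sites outside $F$. This determines $F$ and $\mathcal A$. The entries with $i\in F$ and $\mu\ne1,\nu$ remain independent.

For $a''=(u,v)\in\mathcal A$ and a configuration $\tau$, define the following elements of $\mathbb R^{2(M-2)}$:

$$w(a'')=\Big(\frac1{pN}\sum_ju_jX_j^\mu,\ \frac1{\rho N}\sum_jv_jY_j^\mu\Big)_{\mu\ne1,\nu},\qquad V(\tau)=\Big(\sum_{i\in F}\tau_iX_i^\mu,\ \sum_{i\in F}\tau_i^2Y_i^\mu\Big)_{\mu\ne1,\nu}.$$

By lightness, each coordinate of $w(a'')$ is at most $C\varepsilon/\sqrt\rho$ in absolute value. The same bound holds for the corresponding expressions with $\mu=1,\nu$. By lemma 4.1(ii), (4.4) and (4.5), w.o.p.

$$\|w(a'')\|_2^2\le\frac{Ck}{\rho N}\Big(\omega(k/N)+\frac1\Lambda\Big)\le\frac{C\kappa}{\Lambda^3}=:\zeta^2\qquad\text{for all }a''\in\mathcal A.$$

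Also, w.o.p. $n:=\#\{i\in F:\xi_i\ne0\}\ge\rho N/2$. The events $\max_{\mathcal A}\|w\|_2\le\zeta$ and $n\ge\rho N/2$ depend only on the conditioned variables, and we assume that they hold. Recall that here $k$ is of order $N$, and that $\zeta$ and $\Lambda$ are of order one.

We can write $\mathcal E(a'')=r(a'')-\langle V(\xi),w(a'')\rangle$, with $r$ determined by the conditioning. If $a'$ is the displacement of $\tau$, then

$$\big|Q(a',a'')-\langle V(\tau)-V(\xi),w(a'')\rangle\big|\le C\varepsilon k=C\rho k\kappa/\Lambda^2,$$

because only the patterns $1$ and $\nu$ contribute to the difference. Define

$$\Psi(V)=\max_{a''\in\mathcal A}\big[\langle V,w(a'')\rangle-r(a'')\big].$$

It suffices to prove that, for all $\tau$ differing from $\xi$ on at most $2\rho k$ sites of $F$,

$$\Psi(V(\tau))\le\Psi(V(\xi))+C\rho k\sqrt\kappa/\Lambda+o(N).\tag{4.14}$$

The term $o(N)$ can then be absorbed into the preceding one.

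*Step 2: concentration.* Replace $\Psi$ by its Moreau envelope [Mo65],

$$\tilde\Psi(V)=\min_{V'}\Big\{\Psi(V')+\frac{\|V-V'\|_2^2}{2N^{3/4}}\Big\}.$$

This function is convex and differs from $\Psi$ by at most $N^{3/4}\zeta^2/2=o(N)$. Its gradient is $N^{-3/4}$-Lipschitz. At each point the gradient is a subgradient of $\Psi$ at the minimizing $V'$, so it lies in the convex hull of the $w(a'')$.

Let $S_j$ be the sum of the first $j$ of a sequence of fresh independent copies of $(X_1^\mu,Y_1^\mu)_{\mu\ne1,\nu}$. Fix $V_0$, and regard $f=\tilde\Psi(V_0+S_j)$ as a function of the $j(M-2)$ underlying ternary entries.

Changing one entry changes $f$ by at most $C\varepsilon/\rho$. For an entry with pattern index $\mu$, the change is linear in the corresponding pair $(X,Y)$, up to an error $O(N^{-3/4})$. Its coefficient is the $\mu$th block $\nabla_\mu\tilde\Psi$ of the gradient at the current point. The conditional variance in this entry is therefore at most $2\|\nabla_\mu\tilde\Psi\|_2^2+O(N^{-3/2})$.

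Summing over the entries gives at most $j(2\zeta^2+O(N^{-1/2}))\le3j\zeta^2$. By (4.13),

$$\mathbb P\Big(\big|\tilde\Psi(V_0+S_j)-\mathbb E\tilde\Psi(V_0+S_j)\big|>C\big(\zeta\sqrt{jt}+t\varepsilon/\rho\big)\Big)\le2e^{-t}.\tag{4.15}$$

*Step 3: removing the dependence on $\tau$.* Fix $\tau$ and let $I$ be the set where it differs from $\xi$. Let $j_0$ and $j_1$ be the numbers of nonzero entries of $\xi$ and $\tau$ in $I$, and put $j=(j_1-j_0)_+$.

Condition further on the entries at sites in $F\setminus I$. This fixes the common part $V_0$ of $V(\xi)$ and $V(\tau)$. Since $(-X,Y)$ has the same law as $(X,Y)$:

- $V(\tau)$ has the law of $V_0+S_{j_1}$;
- $V(\xi)+S_j$ has the law of $V_0+S_{\max\{j_0,j_1\}}$.

By Jensen's inequality, the conditional mean of $\tilde\Psi(V(\tau))$ is at most that of $\tilde\Psi(V(\xi)+S_j)$. Apply (4.15) to both, with $t=7\rho k\Lambda$. Outside an event of probability $4e^{-t}$,

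$$\tilde\Psi(V(\tau))\le\tilde\Psi(V(\xi)+S_j)+C\rho k\sqrt\kappa/\Lambda.\tag{4.16}$$

There are at most $e^{6\rho k\Lambda}$ choices of $\tau$. So w.o.p. (4.16) holds for all of them.

*Step 4: removing the auxiliary sum.* We now drop the additional conditioning of step 3. Then $V(\xi)+S_j$ has the law of $S_{n+j}$. By (4.15) with $t=\log^2N$, w.o.p. $\tilde\Psi(V(\xi)+S_j)$ is within $o(N)$ of its mean for all $0\le j\le2\rho k$.

The $M-2$ two-dimensional blocks of $S_{n+j}$ are independent. Each is a sum of $n+j$ bounded, centred, i.i.d. vectors with identity covariance. The central limit theorem and convergence of second moments give convergence in the quadratic Wasserstein distance. Hence $S_{n+j}$ can be coupled with $\sqrt{n+j}\,Z$, where $Z$ is standard Gaussian, at mean square distance $o(MN)=o(N^2)$.

Since $\tilde\Psi$ is $\zeta$-Lipschitz,

$$\mathbb E\tilde\Psi(S_{n+j})-\mathbb E\tilde\Psi(S_n)\le\zeta\sqrt{2M}\,\frac j{2\sqrt n}+o(N)\le C\zeta\rho k\sqrt{\alpha/\rho}+o(N).$$

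By (2.2), the right-hand side is at most $C\rho k\sqrt\kappa/\Lambda^2+o(N)$. Together with (4.16), this proves (4.14). A union bound over $\nu$ completes the proof. ∎

## 5. Concluding remarks

The constant $\gamma^*(p)$ was found in [LV05] as a sufficient condition for exact storage. We have shown that it determines the capacity at every tolerance up to order $\rho/\ell^2$. It also determines the barrier capacity as $p\to0$ or $p\to1$, and in these limits the two notions of storage differ by a factor of two.

Several questions remain open. Beyond the range of theorem 3.5, we prove that fixed points exist near the patterns, but not that the dynamics finds them. We do not determine $\alpha_B(p)$ at intermediate activities, or $\alpha_\delta(p)$ for tolerances comparable to $\rho$. The radius $c_4\rho^6N$ in theorem 3.5 has not been optimized.
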